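# Finding a hidden community when its time stamps are lost, wrong or coarse

Claude

*Autonomous unpublished manuscript*

## Abstract

Loewenthal showed that if the $k=n^\alpha$ members of a clique join a growing graph one at a time, then the time stamps of the edges reveal the clique in polynomial time, for every fixed $\alpha>0$. We ask how much damage these stamps can tolerate. In our model a stamp survives with probability $\rho$, a surviving stamp is genuine with probability $\eta$, and the clock distinguishes only $T$ epochs. The parameters $\rho,\eta,T$ are fixed powers of $k$.

For $\alpha<1/2$ we find an explicit threshold in these parameters. On one side of it, a polynomial-time algorithm recovers the clique exactly in every graph. In the hidden clique model this remains possible when an adversary chooses which of the clique's stamps survive. On the other side, no test of degree $c\log^2 n$, for a small constant $c>0$, detects the hidden clique. The lower bound is unconditional, but it applies only to such low-degree tests.

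When loss is the only damage, the critical survival rate is $n^{-\delta^*}$, where
$$\delta^*=\max\Big\{\frac{r\alpha-1}{r-2},\ \frac{r\alpha^2}{r-1}\Big\},\qquad r=\lceil 1/\alpha\rceil .$$

## 1 Introduction

### 1.1 Motivation - damaged temporal information

Loewenthal [Loe14] proposed using the history of a social network to find a community in it. The community is a clique whose members arrive one by one, and all other edges arrive at random times. The algorithms of [Loe14] read all the time stamps, or the stamps of edges that they choose, or complete snapshots of some steps. In each case the stamps they read are exact.

Real records are less reliable. Most stamps may be missing, and the analyst does not choose which. The remaining ones may have been overwritten or rounded. A community that wants to stay hidden may also erase its own stamps selectively. We ask at what level of damage temporal information stops helping. To our knowledge this question has not been studied.

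### 1.2 Hidden Clique and Planted Dense Subgraph problems

The distribution $G(n,\frac12,k)$ is obtained by planting a clique on $k$ random vertices of $G(n,\frac12)$. Without stamps, polynomial-time algorithms are known only for $k=\Omega(\sqrt n)$ [AKS98]. We therefore take $k=n^\alpha$ with $\alpha<\frac12$, and write $N=1/\alpha>2$.

The closest work concerns a planted dense subgraph, where $G(k,k^{-\gamma})$ is planted in $G(n,k^{-\beta})$. Bhaskara et al. [BCC+10] solve this problem when $N<\beta/\gamma$, the *log-density threshold*. Dhawan, Mao and Wein [DMW25] prove that low-degree tests fail when $N>\beta/\gamma$. Bipartite variants were studied for densities of the same order [RHS23], and without computational restrictions [CK25].

The log-density threshold describes a community that is created at a single known moment, since one can then keep just the edges stamped with that moment. A community that grows one member at a time contributes only a star to each step. We show that it has a different threshold.

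### 1.3 Our model - clique with damaged time stamps

Let $G=(V,E)$ have $n$ vertices and an ordered clique $K=\{w_1,\dots,w_k\}$, whose vertices we call *members*. Every edge independently receives a step in $[k]$, according to one of the two laws of [Loe14]. All our results hold for both.

- **Uniform law.** The edge $w_iw_j$ with $i<j$ receives step $i$. Every other edge receives a uniformly random step.
- **Geometric law.** Let $p=1-2^{-1/k}$. The edge $w_iw_j$ with $i<j$ receives step $t<i$ with probability $p(1-p)^{t-1}$, and step $i$ otherwise. Every other edge receives step $t$ with probability $2p(1-p)^{t-1}$. This is the hidden clique process of [Loe14], conditioned on its final graph.

The record is then damaged in three ways, independently for each edge.

- **Coarse clock.** The steps are split into $T=\lceil k^\tau\rceil$ consecutive *epochs*, whose lengths differ by at most one. Here $0<\tau\le1$. Only the epoch of the edge is recorded. We write $\mathrm{ep}(i)$ for the epoch of step $i$, and $\pi$ for the distribution of the epoch of an edge not inside $K$.
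- **Loss.** The stamp survives with probability $\rho$, and is erased otherwise.
- **Corruption.** A surviving stamp is left alone with probability $\eta$, and is redrawn from $\pi$ otherwise.

The algorithm sees all of $G$ and the resulting stamps $\sigma(e)$, and it knows the law and the parameters. A stamp on $w_iw_j$ with $i<j$ is *correct* if it equals $\mathrm{ep}(i)$. Define the signal rate $s$ and the noise rate $q$ by
$$s=\rho\eta=k^{-\gamma},\qquad q=\rho k^{-\tau}=k^{-\beta}.$$
The exponents $\alpha,\tau,\beta,\gamma$ are constants, and $\gamma>0$. Since $\eta\le1$, we have $\beta\le\gamma+\tau$. Throughout, $n$ is sufficiently large, and we ignore the rounding in $n=k^N$.

### 1.4 Our results

Let $d=\lceil1/\gamma\rceil$, and put
$$\Lambda_1=2+(d-1)(\beta-2\gamma),\qquad \Lambda_2=\frac{\beta+\tau/d}{\gamma}-\tau,\qquad \Lambda=\max\{\Lambda_1,\Lambda_2\}.$$
The threshold is $k=n^{1/\Lambda}$. We do not treat the boundary case $N=\Lambda$.

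#### 1.4.1 The worst case model

**Theorem 1.1.** *If $2<N<\Lambda$, there is a polynomial-time algorithm that, for every graph $G$ and every ordered $k$-clique $K$ in it, outputs $K$ with probability at least $1-1/n$ over the stamps.*

#### 1.4.2 Hidden clique model

Now let $G\sim G(n,\frac12,k)$, with $K$ in random order. In the range of Theorem 1.1, random damage leaves at least $sk^2/5$ correct stamps with high probability. The next theorem says that it does not matter which ones are left.

**Theorem 1.2.** *Let $2<N<\Lambda$. Suppose that an adversary, who sees everything, rewrites or erases the stamps inside $K$ arbitrarily, but leaves at least $sk^2/5$ of them correct. There is a polynomial-time algorithm that outputs $K$ with probability at least $1-1/n$.*

For the lower bound there is no adversary. Let $\mathbb P$ be the distribution of $(G,\sigma)$, and let $\mathbb Q$ be the same distribution with no planted clique. A function has *degree at most $D$* if it is a sum of functions, each depending on the adjacency and stamps of at most $D$ pairs of vertices.

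**Theorem 1.3.** *If $N>\max\{2,\Lambda\}$, there is a constant $c>0$ such that every $f$ of degree at most $c\log^2n$ satisfies*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\cdot\Big(\sqrt{\mathrm{Var}_{\mathbb P}f}+\sqrt{\mathrm{Var}_{\mathbb Q}f}\Big).$$

In the terminology of [BEH+22], no such $f$ weakly separates $\mathbb P$ from $\mathbb Q$. Any algorithm that finds $K$ also distinguishes them. Low-degree bounds are the standard evidence of hardness for such problems [Hop18, DMW25]. They are not a proof against all efficient algorithms, and [BHJK25] shows a limit of this kind of evidence.

#### 1.4.3 The shape of the threshold

We have $\Lambda>2$ exactly when $\beta>2\gamma$ (Lemma 2.2), that is, when $\rho\eta^2T$ is a positive power of $k$. For example, with a perfect clock and no loss, the $\sqrt n$ barrier is broken even if only a $k^{-1/2+\varepsilon}$ fraction of the stamps is genuine.

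When $\beta>2\gamma$ we have $\Lambda\le\beta/\gamma$, with equality exactly when $1/\gamma$ is an integer. Thus the threshold for a growing community meets the log-density threshold only at these special signal rates.

**Corollary 1.4.** *Let $T=k$, $\eta=1$ and $\rho=n^{-\delta}$ with $\delta>0$. Let $\alpha<\frac12$ and $r=\lceil1/\alpha\rceil$. Theorems 1.1 and 1.2 apply if $\delta<\delta^*$, and Theorem 1.3 applies if $\delta>\delta^*$, where*
$$\delta^*=\max\Big\{\frac{r\alpha-1}{r-2},\ \frac{r\alpha^2}{r-1}\Big\}.$$

For instance, a clique of size $n^{1/3}$ has critical survival rate $n^{-1/6}$. For $\frac13\le\alpha<\frac12$ the exponent is $\max\{3\alpha-1,\frac32\alpha^2\}$, which changes form at $\alpha=1-1/\sqrt3$. Such a change occurs inside every interval $[\frac1r,\frac1{r-1})$.

#### 1.4.4 Techniques

The two terms of $\Lambda$ come from two algorithms. The first guesses $d-1$ members and their epochs, and counts the vertices whose stamps agree with the guess. It is a centered version of the procedure Test of [Loe14].

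The second looks for bounded-size patterns of stamps that noise cannot produce, and packs them greedily. To show that such patterns exist, we use caterpillars with fixed leaves, as in [BCC+10]. We also use the observation of Bukh and Conlon [BC18] that a union of copies of a balanced rooted tree is dense. Here the two sides of the tree carry different weights, because only the earlier endpoint of an edge determines its stamp.

The lower bound conditions on the absence of small dense subgraphs, following [DMW25]. The new ingredient is that arrival orders contribute a vertex cover term. The resulting extremal problem (Lemma 3.3) has two solutions, which correspond to the two algorithms.

## 2 Worst-case graphs with damaged time stamps

### 2.1 Preliminary observations

An event holds *with overwhelming probability* if it fails with probability $n^{-\omega(1)}$. We take union bounds over polynomially many such events without comment. By Bernstein's inequality, a sum $X$ of independent indicators with $\mathbb EX\le M$ satisfies, with overwhelming probability,
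$$|X-\mathbb EX|\le\sqrt M\log n+\log^2n.\tag{1}$$

Let $\nu_i$ be the distribution of the epoch of $w_iw_j$, $i<j$, before loss and corruption. The only facts we need about the two laws are the following, proved in Appendix A.

**Lemma 2.1.** *Every epoch has at most $2k/T$ steps. For all $t$ we have $\frac1{4T}\le\pi(t)\le\frac4T$. Moreover, $\nu_i(\mathrm{ep}(i))\ge\frac12$, and $\nu_i(t)\le\frac4T$ for $t\ne\mathrm{ep}(i)$.*

A *named vertex* is a pair $(v,t)\in V\times[T]$. It is *true* if it has the form $(w_i,\mathrm{ep}(i))$, and *false* otherwise.

**Lemma 2.2.** *We have $\Lambda>2$ if and only if $\beta>2\gamma$. In this case $\gamma<1$, $d\ge2$, $q=o(s)$, and the following hold.*

1. *An edge not inside $K$ has stamp $t$ with probability $q_t:=\rho\pi(t)\le4q$.*
2. *An edge inside $K$ has its correct stamp with probability between $s/2$ and $2s$. It has any other given stamp with probability at most $4q$.*
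3. *If $(v,t)$ is false, then $\sum_{u\in K}\Pr[\sigma(uv)=t]=o(sk)$.*

*Proof of Lemma 2.2.* If $\beta\le2\gamma$, then $\Lambda_1\le2$, and $\Lambda_2\le\beta/\gamma\le2$ because $d\gamma\ge1$. If $\beta>2\gamma$, then $\beta\le\gamma+1$ gives $\gamma<1$. Hence $d\ge2$ and $\Lambda_1>2$.

The edge $w_iw_j$ with $i<j$ has stamp $t$ with probability $s\nu_i(t)+(\rho-s)\pi(t)$. So items 1 and 2 follow from Lemma 2.1.

For item 3, a term can exceed $4q$ only if $t$ is the correct stamp of $uv$. Since $(v,t)$ is false, $u$ must then be the earlier endpoint and belong to epoch $t$. The sum is therefore at most $4qk+2s\cdot2k/T=o(sk)$. ∎

### 2.2 Finding the clique

*Proof of Theorem 1.1.* Call a set $W$ of named vertices *good* if all its elements are true and it contains $(w_i,\mathrm{ep}(i))$ for every $i\le k/4$. The algorithm first finds a good set. It then recognizes the later members by their stamps to this set.

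**Algorithm Recover$(G,\sigma)$**

1. If $N<\Lambda_1$, let $W\leftarrow$ Stars$(G,\sigma)$. Otherwise let $W\leftarrow$ Names$(G,\sigma)$.
2. Return every $v$ that appears in $W$ or satisfies $|\{(u,t)\in W:\sigma(uv)=t\}|\ge sk/20$.

We describe the two procedures in Sections 2.2.1 and 2.2.2, and analyze step 2 in Section 2.2.3.

#### 2.2.1 Procedure Stars: the case $N<\Lambda_1$

Put $m=d-1$ and $\mu=ks^m$. We have $m\gamma<1$ and $N-m\beta<2(1-m\gamma)$. Hence, for some constant $\varepsilon>0$,
$$\mu\ge k^\varepsilon\qquad\text{and}\qquad nq^m\le k^{-\varepsilon}\mu^2.\tag{2}$$
For a tuple $\mathbf v=((v_1,t_1),\dots,(v_m,t_m))$ with distinct $v_l$, let
$$X(\mathbf v)=\{u:\sigma(uv_l)=t_l\text{ for all }l\}.$$
Let $\Gamma(\mathbf v)$ be the set of common neighbors of $v_1,\dots,v_m$ in $G$.

**Algorithm Stars$(G,\sigma)$**

1. For every tuple $\mathbf v$, compute $Z(\mathbf v)=|X(\mathbf v)|-|\Gamma(\mathbf v)|\prod_lq_{t_l}$.
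2. Return all named vertices that occur in a tuple with $Z(\mathbf v)\ge2^{-d-1}\mu$.

**Claim 2.3.** *With overwhelming probability, Stars returns a good set.*

*Proof of Claim 2.3.* The events $u\in X(\mathbf v)$ depend on disjoint sets of edges, so they are independent. Their probabilities sum to $O(nq^m+\mu)$. By (1) and (2), $Z(\mathbf v)=\mathbb EZ(\mathbf v)\pm o(\mu)$ for all tuples.

Vertices outside $K$ contribute zero to $\mathbb EZ(\mathbf v)$. The amount subtracted for members is $O(kq^m)=o(\mu)$. Therefore
$$Z(\mathbf v)=\sum_{u\in K}\Pr[u\in X(\mathbf v)]\pm o(\mu).$$
If $\mathbf v$ has a false entry, Lemma 2.2 bounds the sum by $(2s)^{m-1}\cdot o(sk)=o(\mu)$. If all entries are true and have indices at most $k/2$, the later members contribute at least $\frac k2(s/2)^m=2^{-d}\mu$. ∎

#### 2.2.2 Procedure Names: the case $\Lambda_1\le N<\Lambda_2$

A *pattern* $H$ consists of two disjoint vertex sets, the *sources* $A$ and the *sinks* $B$, a name $t_v\in[T]$ for each source, and an edge set $F\subseteq A\times B$. It *occurs* if $\sigma(vu)=t_v$ for all $(v,u)\in F$. Its weight is
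$$\Phi(H)=\beta|F|-(N+\tau)|A|-N|B|.$$
A pattern is *suspicious* if it occurs, has at most $L$ vertices, and has $\Phi(H)\ge2N$. The constant $L$ is fixed in Lemma 2.5.

**Lemma 2.4.** *With probability $1-O(n^{-2})$, every suspicious pattern has an edge inside $K$.*

*Proof of Lemma 2.4.* There are $O(1)$ choices of $(|A|,|B|,|F|)$, and $O((nT)^{|A|}n^{|B|})$ patterns for each choice. A pattern with no edge inside $K$ occurs with probability at most $(4q)^{|F|}$. The product is $O(k^{-\Phi})=O(n^{-2})$. ∎

The converse is deterministic. This is what will let us handle an adversary in Section 3.

**Lemma 2.5.** *There is a constant $L$ with the following property. For every fixed $c>0$ and large $n$, every set $R$ of at least $csk^2$ edges inside $K$ with correct stamps contains a suspicious pattern.*

*Proof of Lemma 2.5.* Put $x=d\gamma-1$ and $y=d\beta-N$. Then $0\le x<\gamma<1$. The inequality $N<\Lambda_2$ is equivalent to $(N+\tau)x<y$, so $y>0$. Also $N\ge\Lambda_1>(d-1)\beta$, so $y<\beta$. We can therefore choose $\theta\ge1$ with
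$$y\theta>N+\tau\qquad\text{and}\qquad x\theta<1.$$
Choose an integer $\ell$ such that $h=\lceil\theta\ell\rceil$ satisfies $xh<\ell$.

*The tree.* Start with *spine* sources $a_1,\dots,a_\ell$. Join $a_j$ to $\lceil\theta j\rceil-\lceil\theta(j-1)\rceil\ge1$ new sinks, which we say it owns. For $j<\ell$, join one sink owned by $a_j$ to $a_{j+1}$ as well. Finally, add leaf sources, called *pins*, until every sink has degree $d$. The result is a tree with $h$ sinks and $dh$ edges. If $P$ is the number of pins, then $\ell+h+P=dh+1$.

For a set $A'$ of spine vertices, let $\partial A'$ be the set of sinks adjacent to it. We claim that
$$|\partial A'|\ge\theta|A'|.\tag{3}$$
A maximal run $a_i,\dots,a_j$ in $A'$ owns $\lceil\theta j\rceil-\lceil\theta(i-1)\rceil$ sinks. If $i=1$, this is at least $\theta j$. If $i>1$, it exceeds $\theta(j-i+1)-1$, and the run is also adjacent to a sink owned by $a_{i-1}\notin A'$. No sink is counted for two runs, which proves (3).

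*Many copies with the same pins.* Split $K$ into sources and sinks so that at least a quarter of the edges of $R$ go from an earlier source to a later sink. A random split achieves this in expectation. Keep only these edges, and give each source its true name. Every subgraph of the resulting graph is then a pattern that occurs.

Repeatedly delete vertices of degree below $csk/8$. At least $csk^2/8$ edges remain, and the minimum degree is at least $csk/8$, which tends to infinity. We embed the tree one edge at a time, mapping sources to sources and sinks to sinks. This gives $\Omega(sk^2(sk)^{dh-1})$ injective embeddings.

The pins have at most $k^P$ possible images. Hence some family of embeddings that agree on the pins has size
$$\Omega\big(k^{1+(1-\gamma)dh-P}\big)=\Omega\big(k^{\ell-xh}\big)\to\infty.$$

*Their union.* Let $H_0$ consist of the images of the pins, so that $\Phi(H_0)=-(N+\tau)P$. Suppose that $H_i$ has bounded size. Only boundedly many embeddings map into its vertex set, so some embedding in the family does not. Add its image to $H_i$ to obtain $H_{i+1}$.

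Let $A'$ and $B'$ be the spine vertices and the sinks that are mapped to new vertices. Every tree edge touching $A'\cup B'$ is mapped to a new edge. A sink in $B'$, together with its edges, adds $d\beta-N=y$ to the weight. A sink in $\partial A'\setminus B'$ adds at least $\beta>y$. So, by (3),
$$\Phi(H_{i+1})-\Phi(H_i)\ \ge\ y\,|B'\cup\partial A'|-(N+\tau)|A'|\ \ge\ \varepsilon_0,$$
where $\varepsilon_0=\min\{y,\ y\theta-N-\tau\}>0$. After $i_0=\lceil(2N+(N+\tau)P)/\varepsilon_0\rceil$ rounds, the weight is at least $2N$. Take $L=P+i_0(\ell+h)$. ∎

Let Pack$(G,\sigma)$ choose a maximal family of vertex-disjoint suspicious patterns, greedily in a fixed order, and return the union of their vertex sets. This takes time $n^{O(L)}$. Its output will be a set of size $O(k)$ that contains about half of $K$ or more. We test each vertex against such a set, computed without that vertex.

**Algorithm Names$(G,\sigma)$**

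1. For every $v\in V$, let $U_v\leftarrow$ Pack$(G-v,\sigma)$.
2. Return all $(v,t)$ such that $|\{u\in U_v:\sigma(uv)=t\}|\ge sk/20$.

**Claim 2.6.** *With probability $1-O(n^{-2})$, Names returns a good set.*

*Proof of Claim 2.6.* A fixed set of at least $k/2$ members spans at least $(1-o(1))sk^2/16$ correct stamps in expectation. By the Chernoff bound, it spans fewer than $sk^2/20$ with probability $e^{-\Omega(sk^2)}$. Since $sk=k^{1-\gamma}$, with overwhelming probability this happens for none of the at most $2^k$ such sets.

Assume this, together with the event of Lemma 2.4. Each packed pattern contains a member, so $|U_v|\le Lk$. By maximality, $K\setminus(U_v\cup\{v\})$ spans no suspicious pattern. By Lemma 2.5 it therefore has fewer than $k/2$ vertices. Thus, for all $v$,
$$|U_v|\le Lk\qquad\text{and}\qquad|U_v\cap K|\ge k/2-1.\tag{4}$$

The set $U_v$ is independent of the stamps at $v$. Condition on any value of it that satisfies (4). If $(v,t)$ is false, the count in step 2 has mean at most $4qLk+o(sk)=o(sk)$, by Lemma 2.2. If $(v,t)=(w_i,\mathrm{ep}(i))$ with $i\le k/4$, then $U_v$ contains at least $k/4$ later members, and the mean is at least $sk/8$. The claim follows from (1). ∎

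#### 2.2.3 Success probability and running time

Suppose that $W$ is good, and consider the count in step 2 of Recover.

- For $v\notin K$, it is at most the count taken over all true named vertices. That count has mean at most $4qk=o(sk)$.
- For $v=w_j$ with $j>k/4$, it is at least the count taken over the first $\lfloor k/4\rfloor$ true named vertices. That count has mean at least $sk/10$.

Both comparison counts are sums of independent indicators that do not depend on $W$. By (1), step 2 returns exactly $K$ with overwhelming probability.

The total failure probability is $O(n^{-2})$. Both procedures enumerate objects of constant size, so the running time is polynomial. This proves Theorem 1.1. ∎

## 3 Hidden clique problem with damaged time stamps

### 3.1 Preliminary observations

In a random graph it suffices to find logarithmically many members (compare [DGP14]). We need a version of this fact that allows an adversary to choose those members. Let $b=\lceil150\ln n\rceil$.

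**Lemma 3.1.** *With overwhelming probability, $G\sim G(n,\frac12,k)$ has the following properties.*

1. *For every $I\subseteq K$ with $|I|\ge b$, fewer than $b$ non-members have at least $0.6|I|$ neighbors in $I$.*
2. *Every non-member has fewer than $0.6k$ neighbors in $K$, and $K$ is the only $k$-clique.*

*Proof of Lemma 3.1.* If item 1 fails, then by averaging there are $b$ members and $b$ non-members with at least $0.6b^2$ edges between them. By Hoeffding's inequality, this has probability at most $n^{2b}e^{-0.02b^2}\le n^{-b}$.

The first part of item 2 also follows from Hoeffding's inequality. Given it, any other $k$-clique contains a clique of at least $0.4k$ non-members. A union bound excludes such a clique. ∎

**Lemma 3.2.** *Suppose that $G$ has these properties, and fix $c\in(0,1]$. Given a set $U$ with $|U\cap K|\ge\max\{c|U|,b\}$, one can find $K$ in polynomial time.*

*Proof of Lemma 3.2.* As in [Fei04], split $U$ into blocks of size between $\lceil b/c\rceil$ and $2\lceil b/c\rceil$. If $U$ is smaller than this, use it as a single block. Some block contains $b$ members. Enumerate the $b$-subsets $I$ of every block; there are $n^{O(1/c)}$ of them.

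For each $I$, let $Y$ consist of $I$ and its common neighbors. Keep the vertices of $Y$ that have at least $k-1$ neighbors in $Y$, and output them if they form a $k$-clique.

If $I\subseteq K$, then $Y\supseteq K$ and $|Y\setminus K|<b$. A non-member then has fewer than $0.6k+b<k-1$ neighbors in $Y$. So exactly $K$ is kept. ∎

### 3.2 Upper bound

*Proof of Theorem 1.2.* The algorithm produces polynomially many candidate sets, one of which satisfies the hypothesis of Lemma 3.2. We keep the notation of Section 2.

**Algorithm Robust$(G,\sigma)$**

1. If $N<\Lambda_1$, then for every tuple $\mathbf v$ take as a candidate the $2b$ vertices of highest degree in $G[X(\mathbf v)]$.
2. Otherwise, take Pack$(G,\sigma)$ as the only candidate.
3. Run the procedure of Lemma 3.2 on each candidate, with $c=1/2$ in the first case and $c=1/L$ in the second. Return any $k$-clique that is found.

We assume the properties in Lemma 3.1. In particular, any $k$-clique found is $K$.

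#### 3.2.1 Analysis of step 1

This step is a degree test in the style of [Kuč95]. Let $D_j$ be the number of correct stamps between $w_j$ and earlier members, after the adversary has acted. Then $\sum_jD_j\ge sk^2/5$, so by convexity
$$\sum_j\binom{D_j}m=\Omega\big(k(sk)^m\big).$$
Averaging over the $m$-subsets of $K$, we find a tuple $\mathbf v$ of true named vertices for which $I=X(\mathbf v)\cap K$ has size $\Omega(\mu)$.

The set $J=X(\mathbf v)\setminus K$ is determined by the pairs between $v_1,\dots,v_m$ and $V\setminus K$. The adversary cannot alter these pairs. Given $J$, the pairs between $J$ and $V\setminus\{v_1,\dots,v_m\}$ are edges independently with probability $\frac12$. By (1) and (2), the following hold with overwhelming probability, for all true tuples simultaneously:

- $|J|=O(nq^m+\log^2n)$;
- every vertex other than $v_1,\dots,v_m$ has $|J|/2\pm o(\mu)$ neighbors in $J$.

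So in $G[X(\mathbf v)]$, each vertex of $I$ has degree $|J|/2+(1-o(1))|I|$. By Lemma 3.1, all but fewer than $b$ vertices of $J$ have degree at most $|J|/2+(0.6+o(1))|I|$. Since $|I|\ge2b$, at least $b$ of the top $2b$ vertices are members.

#### 3.2.2 Analysis of step 2

Lemma 2.4 concerns only stamps that are not inside $K$, so the adversary does not affect it. Hence, with probability $1-O(n^{-2})$, the output $U$ of Pack satisfies $|U\cap K|\ge|U|/L$.

By maximality and Lemma 2.5, the set $K\setminus U$ spans fewer than $sk^2/10$ correct stamps. So at least $sk^2/10$ correct stamps touch $U\cap K$. It follows that $|U\cap K|\ge sk/10\ge b$.

In both cases Lemma 3.2 applies to some candidate. This proves Theorem 1.2. ∎

### 3.3 Lower bound

*Proof of Theorem 1.3.* Put
$$\Lambda^+=\max\{2,\Lambda\},\qquad\varepsilon=\frac{N-\Lambda^+}4,\qquad g=\frac1\gamma+\varepsilon,\qquad D=\Big\lfloor\Big(\frac{\varepsilon\ln k}{97}\Big)^2\Big\rfloor.$$
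We prove the theorem for functions of degree at most $D$. Call a graph *sparse* if every set of $j$ vertices spans at most $gj$ edges. Write $\mathrm{vc}(H)$ for the minimum size of a vertex cover of $H$.

#### 3.3.1 The extremal problem

**Lemma 3.3.** *Every sparse graph $H$ on $v$ vertices satisfies*
$$(\beta-2\gamma)\,|E(H)|-\tau\,\mathrm{vc}(H)\le(\Lambda^+-2+2\varepsilon)\,v.$$

*Proof of Lemma 3.3.* Let $\lambda=\beta-2\gamma$. Then $\lambda<1$, and we may assume $\lambda>0$. Let $A$ be a minimum vertex cover. Delete the $v_0$ vertices outside $A$ that have degree at most $d-1$. This leaves $v_1=v-v_0$ vertices, which span at most $gv_1$ edges.

The remaining vertices outside $A$ form an independent set, and each still has degree at least $d$. So there are at most $gv_1/d$ of them, and $|A|\ge(1-g/d)v_1$. The left-hand side of the lemma is therefore at most
$$(d-1)\lambda\,v_0+\Big(\lambda g-\tau+\frac{\tau g}d\Big)v_1=(\Lambda_1-2)\,v_0+\Big(\Lambda_2-2+\varepsilon\Big(\lambda+\frac\tau d\Big)\Big)v_1 .$$
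Since $\lambda+\tau/d\le2$, the lemma follows. ∎

#### 3.3.2 Conditioning

Let $R$ be the set of edges inside $K$ whose stamp survived and was not redrawn. Each edge inside $K$ belongs to $R$ independently with probability $s$. Let $z=(w_1,\dots,w_k,R)$.

Let $\mathcal E$ be the event that every subgraph of $R$ on at most $2D$ vertices is sparse. Then
$$\mathbb P(\mathcal E^c)\le\sum_{v=1}^{2D}k^v(v^2s)^{gv}\le\sum_{v\ge1}k^{(-\gamma\varepsilon+o(1))v}=o(1).$$
Let $\mathbb P'$ be $\mathbb P$ conditioned on $\mathcal E$. By Cauchy–Schwarz,
$$|\mathbb E_{\mathbb P'}f-\mathbb E_{\mathbb P}f|\le\frac{\sqrt{\mathbb P(\mathcal E^c)\,\mathrm{Var}_{\mathbb P}f}}{\mathbb P(\mathcal E)}=o(1)\sqrt{\mathrm{Var}_{\mathbb P}f}.$$
It remains to compare $\mathbb P'$ with $\mathbb Q$.

Given $z$, the observations at different pairs $e$ are independent. Let $L_e^z$ be the density of the observation at $e$ with respect to its distribution under $\mathbb Q$. The density of $\mathbb P'$ with respect to $\mathbb Q$ is $\sum_SL_S$, where $S$ ranges over sets of pairs and
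$$L_S=\mathbb E\Big[\prod_{e\in S}(L_e^z-1)\ \Big|\ \mathcal E\Big],$$
the expectation being over $z$.

The functions $L_S$ are mutually orthogonal under $\mathbb Q$. Moreover, $L_S$ is orthogonal to every function that ignores some pair of $S$. So for $f$ of degree at most $D$,
$$|\mathbb E_{\mathbb P'}f-\mathbb E_{\mathbb Q}f|^2\le\Delta\cdot\mathrm{Var}_{\mathbb Q}f,\qquad\Delta=\sum_{1\le|S|\le D}\mathbb E_{z,z'}\prod_{e\in S}\kappa_e .$$
Here $z$ and $z'$ are independent, each conditioned on $\mathcal E$, and $\kappa_e=\mathbb E_{\mathbb Q}[L_e^zL_e^{z'}]-1$. We show that $\Delta=o(1)$.

#### 3.3.3 A single pair

We use primes for objects belonging to $z'$. Say that a pair $e$ inside $K\cap K'$ *agrees* if its correct stamp is the same in $z$ and in $z'$.

**Claim 3.4.** *We have $\kappa_e=0$ unless $e$ is inside $K\cap K'$. For $e$ inside $K\cap K'$,*
$$|\kappa_e|\le64\Big(1+\frac{\mathbf 1[e\in R\cap R']}\rho+\frac{\mathbf 1[e\in R\cap R',\ e\text{ agrees}]}q\Big).$$

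*Proof of Claim 3.4.* If $e$ is not inside $K$, then $L_e^z=1$, and likewise for $z'$. This gives the first statement.

If $e$ is inside $K$ but not in $R$, then $L_e^z$ equals $0$ at a non-edge, $2/(1-s)$ at an unstamped edge, and $2(1-\eta)/(1-s)$ at a stamped edge. So $L_e^z\le4$. It follows that $|\kappa_e|\le3$ unless $e\in R\cap R'$.

Now let $e\in R\cap R'$, and let its earlier endpoint have index $i$ in $z$ and $i'$ in $z'$. By Lemma 2.1,
$$\kappa_e+1=\sum_t\frac{2\nu_i(t)\nu_{i'}(t)}{\rho\pi(t)}\le\frac{8T}\rho\sum_t\nu_i(t)\nu_{i'}(t).$$
This is at most $8T/\rho\le16/q$. If $e$ does not agree, then for each $t$ one of $\nu_i(t),\nu_{i'}(t)$ is at most $4/T$. The last sum is then at most $8/T$, so $\kappa_e+1\le64/\rho$. ∎

#### 3.3.4 Summing over subgraphs

Fix a set $S$ with vertex set $V(S)$ of size $v\le2D$. Apply Claim 3.4 to every $e\in S$ and expand the product. We get $64^{|S|}$ times a sum over partitions $S=S_0\cup S_1\cup S_2$. The term of a partition is $\rho^{-|S_1|}q^{-|S_2|}$ times the indicator of three events:

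1. $V(S)\subseteq K\cap K'$;
2. $S_1\cup S_2\subseteq R\cap R'$;
3. every pair in $S_2$ agrees.

On $\mathcal E$, the term vanishes unless $S_2$ is sparse. Keep only the terms with $S_2$ sparse. They are nonnegative, so we can remove the conditioning at the cost of a factor $\mathbb P(\mathcal E)^{-2}\le2$.

The first event then has probability at most $(k/n)^{2v}$. Given the two ordered cliques, the second has probability $s^{2|S_1|+2|S_2|}$.

For the third event, condition on the first event and on the order of $K'$. The vertices of $V(S)$ occupy at most $v$ epochs in $z'$. These epochs cover at most a $2v/T$ fraction of the indices. If all pairs of $S_2$ agree, then the vertices whose index in $z$ falls in these epochs form a vertex cover of $S_2$. The indices of $V(S)$ in $z$ are a uniformly random injection into $[k]$. So the third event has probability at most
$$2^v(2v/T)^{\mathrm{vc}(S_2)}\le(4v)^vk^{-\tau\,\mathrm{vc}(S_2)}.$$

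We have $s^2/\rho\le1$ and $s^2/q=k^{\beta-2\gamma}$. By Lemma 3.3, the expectation of each remaining term is at most
$$(8D)^v\,k^{2(1-N)v}\,k^{(\Lambda^+-2+2\varepsilon)v}.$$

There are at most $n^v=k^{Nv}$ choices of $V(S)$. For each of them, the sets $S$ and their partitions have total weight
$$M_v\le\sum_{j\le D}\binom{\binom v2}{j}192^j\le\xi^{-D}(1+192\xi)^{v^2/2}\qquad\text{for every }0<\xi\le1.$$
Taking $\xi=\min\{1,\sqrt D/v\}$ gives $M_v\le e^{97v\sqrt D}\le k^{\varepsilon v}$. Altogether,
$$\Delta\le2\sum_{v=2}^{2D}\big(8D\,k^{\Lambda^+-N+3\varepsilon}\big)^v=2\sum_{v=2}^{2D}\big(8D\,k^{-\varepsilon}\big)^v=o(1).$$
This proves Theorem 1.3. ∎

## A Additional proofs

*Proof of Lemma 2.1.* We have $\frac1{2k}\le p\le\frac{\ln2}k$, and $(1-p)^{t-1}\ge\frac12$ for $t\le k$. So under either law, an edge not inside $K$ receives each step with probability between $\frac1{2k}$ and $\frac2k$. The edge $w_iw_j$ with $i<j$ receives step $i$ with probability at least $\frac12$, and any other step with probability at most $\frac1k$. Each epoch has between $\frac k{2T}$ and $\frac{2k}T$ steps. Summing over an epoch gives the lemma. ∎

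*Proof of Corollary 1.4.* Here $\tau=1$, $\gamma=\delta/\alpha$ and $\beta=1+\gamma$. If $\gamma\ge1$, then $\Lambda\le2$. For $d\ge2$ and $\frac1d\le\gamma<\frac1{d-1}$, we have
$$\Lambda=\max\Big\{d+1-(d-1)\gamma,\ \frac{d+1}{d\gamma}\Big\}.$$
On this interval, $\Lambda$ decreases strictly and continuously from $d+1$ toward $d$. So $\Lambda=N$ has a unique solution $\gamma^*$, and it lies in the interval with $d=r-1$. Solving for each of the two terms gives
$$\gamma^*=\max\Big\{\frac{r-N}{r-2},\ \frac r{(r-1)N}\Big\}.$$
Finally, $\delta^*=\alpha\gamma^*$. ∎
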